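\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\mA}{\mathrm{A}}
\newcommand{\mE}{\mathrm{E}}
\newcommand{\mF}{\mathrm{F}}
\newcommand{\mW}{\mathrm{W}}
\newcommand{\mI}{\mathrm{I}}
\newcommand{\mL}{\mathrm{L}}
\newcommand{\mT}{\mathrm{T}}

\title{A Sharp Penalty Threshold for Asynchronous PDMM\\ under Adversarial Node Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
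\maketitle

\begin{abstract}
The primal-dual method of multipliers (PDMM) can hide private data in its random initialisation at no cost in accuracy. The asynchronous analysis of this technique lets an adversary tap all channels, but assumes that nodes are activated at random. We ask what happens if the adversary also chooses the order of activation. Consider consensus problems with strongly convex costs whose domains share an interior point. We show that PDMM converges for every order in which each node occurs infinitely often, provided that at each node the penalty parameter times the degree is at most the modulus of strong convexity. For every maximum degree of at least three this threshold is sharp. Beyond it, there is a graph on which a fixed periodic order makes average consensus diverge exponentially, however much operator averaging is applied. If the adversary can schedule single links, no penalty is safe for all graphs of maximum degree three. For Gaussian average consensus, by contrast, the information leaked by a complete run does not depend on the schedule.
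\end{abstract}

\section{Introduction}

Many signal processing tasks require a network to minimise a sum of local costs that depend on private data. PDMM \cite{zh18,shk19} solves such problems by one-way transmissions between neighbours, and its half-averaged form is the decentralised ADMM. With subspace perturbation \cite{lhc20}, the data is masked by starting the algorithm from random auxiliary variables. Jordan, Li and Heusdens \cite{jlh23} extended this technique to asynchronous operation by bounding from below the noise variance that survives uniformly random updates. Their adversary corrupts nodes and listens to every channel, but has no say in who updates next. In asynchronous secure computation, however, the order of events is normally left to the adversary \cite{bcg93}. It is therefore natural to ask whether privacy and accuracy survive when the schedule of PDMM is hostile.

The relevant convergence results fall into three groups. The first assumes activations that are independent over time. It includes the results for randomised ADMM and block-coordinate fixed-point iterations \cite{ibch13,cp15,bcst19}, for stochastic PDMM \cite{jsh23,hz23}, and for recent primal-dual gossip methods \cite{efcc26}. These rest on a decrease in expectation, which gives no control over an individual schedule. The second group assumes a deterministic schedule with some regularity, such as the cyclic order in \cite{zh18}; see also \cite{cbnc23} for an ADMM-based gradient-tracking method. The third group concerns dual ascent methods, notably Dykstra's algorithm \cite{gm89,hd97} and its distributed versions \cite{pang18}. These improve a dual objective at every step and can therefore tolerate irregular orders. To our knowledge, no condition is known under which PDMM itself converges for every order on a general graph.

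In this paper we find such a condition and show that it cannot be relaxed. Let $c$ be the penalty parameter and $d_i$ the degree of node $i$. If the cost of each node $i$ is strongly convex with modulus at least $cd_i$, and the domains share an interior point, then PDMM converges whenever no node is starved forever (Theorem~\ref{thm:conv}). Neither smoothness nor a bound on waiting times is needed. If the costs have Lipschitz gradients, the convergence is linear in the number of epochs. Conversely, for average consensus with curvature $h$ and any $D\ge3$ with $cD>h$, there is a graph of maximum degree $D$ with a divergent periodic schedule. With control over single links, such a graph exists for every $c>0$ (Theorem~\ref{thm:div}).

The convergence proof shows that, up to the threshold, asynchronous PDMM is block coordinate descent on a dual function of Dykstra type. Other relations between ADMM and Dykstra's algorithm are discussed in \cite{tib17}. Our bound on the length of the trajectory is modelled on the absolute convergence of products of linear projections \cite{gt19}. The divergence proof borrows the idea of a nearly reversible cycle from thermodynamics. Unlike the classical counterexamples for chaotic relaxation \cite{cm69}, it uses no delayed values.

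\section{Notations and problem statement}

Let $(\cV,\cE)$ be a connected undirected graph with $n\ge2$ nodes. Node $i$ has neighbour set $\cN_i$ and degree $d_i=|\cN_i|$. Each edge carries signs $\mA_{ij}=-\mA_{ji}\in\{-1,1\}$. We write $\|\cdot\|$ for the Euclidean norm and $g^*$ for the convex conjugate of $g$. Random variables are written as capitals.

We consider the consensus problem
\begin{equation}
\begin{array}{ll}
\text{minimise} & \displaystyle\sum_{i\in\cV}f_i(x_i)\\[3mm]
\text{subject to} & \mA_{ij}x_i+\mA_{ji}x_j=0,\quad (i,j)\in\cE,
\end{array}
\label{eq:problem}
\end{equation}
where the $f_i:\mathbb{R}^p\to\mathbb{R}\cup\{\infty\}$ are closed, convex and proper. In all cases below the solution is unique, and $x^*\in\mathbb{R}^p$ denotes its common value. By \emph{average consensus} we mean $p=1$ and
\begin{equation}
f_i(x_i)=\tfrac h2(x_i-s_i)^2,
\label{eq:avg}
\end{equation}
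where $h>0$ is public and $s_i$ is private.

\section{Background}

\subsection{PDMM}

Node $i$ holds an auxiliary variable $z_{i|j}\in\mathbb{R}^p$ for each $j\in\cN_i$. For $c>0$, define
\begin{align}
x_i(z)&=\arg\min_{x}\Big(f_i(x)+\sum_{j\in\cN_i}\mA_{ij}z_{i|j}^{\mT}x+\frac{cd_i}{2}\|x\|^2\Big),\label{eq:x}\\
r_{j|i}(z)&=z_{i|j}-z_{j|i}+2c\mA_{ij}x_i(z).\label{eq:r}
\end{align}
An update of the link from $i$ to $j$ adds $\theta r_{j|i}(z)$ to $z_{j|i}$, where $\theta\in(0,1]$ is the averaging parameter. \emph{Activating} node $i$ means updating all links leaving $i$. Plain PDMM has $\theta=1$ and ADMM has $\theta=1/2$. The primal iterates are $x^{(k+1)}=x(z^{(k)})$.

We will work with the variables
\[
u_{ij}=u_{ji}=\frac{\mA_{ij}}{2c}\,(z_{j|i}-z_{i|j}),\qquad
\xi_i=-\sum_{j\in\cN_i}\mA_{ij}z_{j|i},
\]
which satisfy
\begin{equation}
r_{j|i}=2c\mA_{ij}(x_i-u_{ij}),\qquad \sum_{i\in\cV}\xi_i+2c\sum_{e\in\cE}u_e=0.
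\label{eq:basic}
\end{equation}
The kernel $\cK$ of $z\mapsto(\xi,u)$ is the space of circulations on the graph, of dimension $p(|\cE|-n+1)$. It is the part of the noise subspace $\Psi^\perp$ of \cite{jlh23} on which $z_{i|j}=z_{j|i}$. By a dimension count, every pair $(\xi,u)$ obeying the second identity in \eqref{eq:basic} comes from some $z$.

\subsection{Threat model and privacy metric}

As in \cite{jlh23}, $z^{(0)}$ is exchanged securely and only the increments $\theta r_{j|i}$ are sent afterwards. The adversary sees all increments. It also knows the data of the corrupt nodes and the initial values on their edges. Corrupt nodes follow the protocol. We measure leakage by the mutual information between a private value and everything the adversary sees.

In addition, the adversary chooses the schedule, possibly in response to its observations. A \emph{node schedule} specifies a set of nodes to activate at each iteration. When $\theta=1$ we require that no two of them are neighbours, which covers the usual case of one node per iteration. A \emph{link schedule} specifies an arbitrary set of links to update at each iteration. A schedule is \emph{fair} if every link is updated infinitely often. We cut a fair node schedule into consecutive \emph{epochs}, each of which ends as soon as all nodes have been activated in it. Epochs may be arbitrarily long.

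\section{Privacy preservation}

We first show that, for average consensus, the adversary gains no information by scheduling. The proof adapts the reduction of a synchronous run to its first messages \cite{lglh23}. The resulting expression is the one known for pairwise Gaussian masks \cite{dbr18}.

\begin{proposition}\label{prop:priv}
Consider \eqref{eq:avg} with independent $S_i\sim N(0,1)$ and $Z^{(0)}\sim N(0,\sigma^2\mI)$, and assume that at least one node is corrupt. Let $\mL_\cH$ be the Laplacian of the subgraph of honest nodes. For all $c>0$, $\theta\in(0,1]$ and every fair, possibly adaptive, link schedule, the complete view $\mathcal O$ of the adversary satisfies, for honest $i$,
\[
I(S_i;\mathcal O)=-\frac12\log\Big(1-\Big[\Big(\mI+\frac{\sigma^2}{2h^2}\mL_\cH\Big)^{-1}\Big]_{ii}\Big).
\]
\end{proposition}

\begin{proof}
The map $r$ is affine with a public linear part. Hence $r(z^{(k)})-r(z^{(0)})$ can be computed from earlier increments, and the first increment on a link reveals the corresponding entry of $r(z^{(0)})$. Conversely, an adversary who is given $r(z^{(0)})$ can simulate the whole run.

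The adversary knows $x_j(z^{(0)})$ at a corrupt node $j$. By \eqref{eq:basic} and connectivity, knowing $r(z^{(0)})$ is then equivalent to knowing all $u_e$ and all $x_i$ at $z^{(0)}$. With $\lambda_{ij}=(z^{(0)}_{i|j}+z^{(0)}_{j|i})/2$, equation \eqref{eq:x} gives
\[
(h+cd_i)x_i-c\sum_{j\in\cN_i}u_{ij}=hs_i-\sum_{j\in\cN_i}\mA_{ij}\lambda_{ij}.
\]
The $\lambda_e$ are independent $N(0,\sigma^2/2)$ variables, independent of $u$, and known on edges with a corrupt endpoint. Up to independent variables, the view is therefore $hS_\cH$ plus Gaussian noise of covariance $\sigma^2\mL_\cH/2$. The posterior covariance of $S_\cH$ is $\mI-(\mI+\sigma^2\mL_\cH/2h^2)^{-1}$, and the formula follows.
\end{proof}

In particular, complete synchronous and asynchronous runs leak equally much. The advantage of asynchrony reported in \cite{jlh23} concerns observations at a single iteration. It remains to determine whether the scheduler can destroy accuracy.

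\section{Convergence for every node schedule}

\begin{theorem}\label{thm:conv}
Let $\theta\in(0,1]$. Assume that the domains of the $f_i$ share an interior point and that
\begin{equation}
g_i=f_i-\frac{cd_i}{2}\|\cdot\|^2\quad\text{is convex for every } i\in\cV.
\label{eq:cond}
\end{equation}
\begin{itemize}
\item[\rm a)] For every $z^{(0)}$ and every fair node schedule, $x_i^{(k)}\to x^*$ for all $i$.
\item[\rm b)] Assume also that the $f_i$ have Lipschitz gradients. For every $z^{(0)}$ there are $M<\infty$ and $\rho<1$, the same for all fair node schedules, such that $\|x_i(z^{(k)})-x^*\|\le M\rho^{t}$ once $t$ epochs are complete, and
$\sum_k\|z^{(k+1)}-z^{(k)}\|\le M$.
\end{itemize}
\end{theorem}

In case b), the whole vector $z^{(k)}$ converges, including its noise component in $\Psi^\perp$. The proof is based on the function
\[
\Phi(z)=\sum_{i\in\cV}g_i^*(\xi_i)+q(z),\qquad q(z)=c\sum_{e\in\cE}\|u_e\|^2 .
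\]
In the next two lemmas we assume, besides the hypotheses of the theorem, that \emph{each $g_i^*$ is finite everywhere}. This assumption is removed at the end.

Let $\cU_i$ be the space of vectors supported on the entries $(z_{j|i})_{j\in\cN_i}$, which are those that node $i$ writes. Write $v_i$ for the component of $v$ in $\cU_i$. For $\cS\subseteq\cV$, put $\cU_\cS=\sum_{i\in\cS}\cU_i$ and
\[
\delta_\cS(z)=\Phi(z)-\inf_{v\in\cU_\cS}\Phi(z+v),\qquad
\gamma_i=\delta_{\{i\}},\qquad \Gamma_\cS=\sum_{i\in\cS}\gamma_i .
\]
We will use two elementary facts. First, $\Phi-q$ is convex. So if $v$ minimises $\Phi(z+\cdot)$ on $\cU_\cS$, then
\begin{equation}
\Phi(z+w)-\Phi(z+v)\ge q(w-v)\qquad\text{for all } w\in\cU_\cS.
\label{eq:growth}
\end{equation}
Second, $\Phi-q$ is separable over the $\cU_i$, so that
\begin{equation}
\Phi(z)-\Phi(z+v)=\sum_i\big(\Phi(z)-\Phi(z+v_i)\big)-\chi(v),
\label{eq:split}
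\end{equation}
where $\chi(v)=q(v)-\sum_iq(v_i)$. Since $q(v_i)=\|v_i\|^2/4c$ and $0\le q(v)\le\|v\|^2/2c$, we have $|\chi(v)|\le\|v\|^2/4c$. Moreover, $\chi(v)=0$ if no two neighbours both have $v_i\ne0$.

\begin{lemma}\label{lem:pot}
Let $\beta=\theta(1-\theta)$ if $\theta<1$, and $\beta=1$ if $\theta=1$.
\begin{itemize}
\item[\rm a)] The pair $(\xi,u)$ is bounded on sublevel sets of $\Phi$, and the infimum in $\delta_\cS$ is attained.
\item[\rm b)] The vector $r_i(z)$ minimises $\Phi(z+\cdot)$ on $\cU_i$, and $q(r_i(z))\le\gamma_i(z)$.
\item[\rm c)] A step of a node schedule with active set $\cS$ decreases $\Phi$ by at least $\beta\Gamma_\cS(z)$.
\item[\rm d)] $\min\Phi=-\sum_if_i(x^*)$ and $\|x_i(z)-x^*\|^2\le4\delta_\cV(z)/c$.
\end{itemize}
\end{lemma}

\begin{proof}
a) All $g_i$ are bounded above by some $b$ on a ball with centre $a$ and radius $\epsilon>0$. Hence $g_i^*(\xi_i)\ge a^\mT\xi_i+\epsilon\|\xi_i\|-b$. By \eqref{eq:basic},
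\[
\Phi(z)\ge\epsilon\sum_i\|\xi_i\|+c\sum_e\|u_e-a\|^2-c|\cE|\|a\|^2-nb .
\]
So $\Phi$ is a continuous and coercive function of $(\xi,u)$, which gives both claims.

b) Let $x_i=x_i(z)$. At the point $z+r_i$ we have $u_{ij}=x_i$ for $j\in\cN_i$, and
\[
\xi_i=-\sum_{j\in\cN_i}\mA_{ij}z_{i|j}-2cd_ix_i\in\partial g_i(x_i)
\]
by the optimality condition of \eqref{eq:x}. Thus $x_i\in\partial g_i^*(\xi_i)$. The restriction of $\Phi$ to $z+\cU_i$ therefore has a subgradient at this point with entries $-\mA_{ij}x_i+\mA_{ij}u_{ij}=0$. The inequality is \eqref{eq:growth} with $w=0$.

c) Apply \eqref{eq:split} to $v=\theta\sum_{i\in\cS}r_i$. By convexity and b), the sum is at least $\theta\Gamma_\cS$ and $\chi(v)\le\theta^2\Gamma_\cS$. If $\theta=1$, then $\chi(v)=0$.

d) At a minimiser $z^*$ we have $r=0$ by b). So all $x_i$ and $u_e$ equal one vector $\bar x$, and $\xi_i\in\partial g_i(\bar x)$. The vectors $\xi_i+cd_i\bar x\in\partial f_i(\bar x)$ sum to zero by \eqref{eq:basic}, whence $\bar x=x^*$. Substituting $g_i^*(\xi_i)=\xi_i^\mT x^*-g_i(x^*)$ gives the value of $\min\Phi$. For arbitrary $z$ and $j\in\cN_i$, we have
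\[
c\|u_{ij}-x^*\|^2\le q(z-z^*)\le\delta_\cV(z),\qquad c\|x_i-u_{ij}\|^2\le q(r_i)\le\delta_\cV(z),
\]
and the triangle inequality completes the proof.
\end{proof}

Monotonicity of $\Phi$ is not yet sufficient, since a long epoch might move $z$ far at little cost. The next lemma gives an estimate that does not involve the number of iterations.

\begin{lemma}\label{lem:epoch}
Fix a sublevel set of $\Phi$. There is a nondecreasing function $\omega$, with $\omega(\Delta)\to0=\omega(0)$ as $\Delta\to0$, with the following property. If a finite run starts at a point $z$ of this set, activates exactly the nodes of $\cS$, and decreases $\Phi$ by $\Delta$, then $\delta_\cS(z)\le\omega(\Delta)$. If the $f_i$ have Lipschitz gradients, $\omega$ can be chosen linear.
\end{lemma}

\begin{proof}
We first bound $\delta_\cS$ by $\Gamma_\cS$, for any $\cS$. Let $v$ minimise $\Phi(z+\cdot)$ on $\cU_\cS$, and choose it orthogonal to $\cK\cap\cU_\cS$. Then $\|v\|\le\kappa_0\|(\xi(v),u(v))\|$, where $\kappa_0$ can be taken the same for the finitely many $\cS$. By Lemma~\ref{lem:pot}a), $\|v\|\le R_0$ for a constant $R_0$ determined by the sublevel set. For $0<\tau\le1$, convexity and \eqref{eq:split} give
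\begin{equation}
\tau\delta_\cS(z)\le\Phi(z)-\Phi(z+\tau v)\le\Gamma_\cS(z)+\frac{\tau^2}{4c}\|v\|^2 .
\label{eq:tau}
\end{equation}
Hence $\delta_\cS\le\psi(\Gamma_\cS)$, where $\psi(t)=\inf_{0<\tau\le1}(t/\tau+\tau R_0^2/4c)$ is nondecreasing and tends to $\psi(0)=0$ as $t\to0$.

If the gradients are Lipschitz, the $g_i^*$ are strongly convex. Then $\Phi$ is strongly convex in $(\xi,u)$, so $\delta_\cS(z)\ge\alpha\|v\|^2$ for a constant $\alpha>0$. Taking $\tau=\min(1,2c\alpha)$ in \eqref{eq:tau} shows that we may use $\psi(t)=2t/\tau$ instead.

Now list the nodes of $\cS$ in order of first activation, breaking ties arbitrarily. Let $\cS'$ be the set of nodes preceding $i$, and let $z+w$ be the iterate just before $i$ is first activated. Then $w\in\cU_{\cS'}$ and $\Phi(z+w)\le\Phi(z)$. Applying \eqref{eq:growth} at $0$ and at $w$, and then the triangle inequality for $\sqrt q$, gives $q(w)\le4\delta_{\cS'}(z)$.

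Since $w_i=0$, separability and the Cauchy--Schwarz inequality for $q$ yield
\begin{align*}
\gamma_i(z+w)&\ge\Phi(z+w)-\Phi(z+w+r_i(z))\\
&\ge\gamma_i(z)-2\sqrt{q(w)\,q(r_i(z))}\ \ge\ \tfrac12\gamma_i(z)-2q(w).
\end{align*}
By Lemma~\ref{lem:pot}c), the left-hand side is at most $\Delta/\beta$. Therefore
\[
\Gamma_{\cS'\cup\{i\}}(z)\le\Gamma_{\cS'}(z)+16\,\psi\big(\Gamma_{\cS'}(z)\big)+2\Delta/\beta .
\]
Iterating this bound $n$ times from $\Gamma_\emptyset=0$, and applying $\psi$ once more, defines $\omega$. It is linear if $\psi$ is.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Suppose first that the $g_i^*$ are finite. Since $\Phi(z^{(k)})$ is nonincreasing and bounded below, its decrease per epoch tends to zero. Lemma~\ref{lem:epoch} with $\cS=\cV$ gives $\delta_\cV(z^{(k)})\to0$, and Lemma~\ref{lem:pot}d) gives a).

In case b), write $\omega(\Delta)=\Lambda\Delta$ with $\Lambda>1$. A run that activates exactly the nodes of $\cS$ stays in $z+\cU_\cS$, so it multiplies $\delta_\cS$ by at most $1-1/\Lambda$. For $\cS=\cV$ this gives the rate.

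We show by induction on $|\cS|$ that any run from $z$ using only nodes of $\cS$ has length at most $M_\cS\sqrt{\delta_\cS(z)}$, for a constant $M_\cS$. The empty set is trivial. Otherwise, cut the run into pieces, each ending as soon as it has activated all of $\cS$; the last piece may be incomplete. Consider a piece starting at $z'$. Without its last step it uses a proper subset $\cS'$, and $\delta_{\cS'}(z')\le\delta_\cS(z')$. Its last step has length at most $\sqrt{4cn\,\delta_\cS(z')}$ by Lemma~\ref{lem:pot}b). So the length of the piece is at most a constant times $\sqrt{\delta_\cS(z')}$. These bounds decrease geometrically from piece to piece, which completes the induction and proves b).

Finally, we remove the finiteness assumption. Add to each $f_i$ the convex function $\frac12\max(\|x-x^*\|-R,0)^2$, which has a Lipschitz gradient. The hypotheses, the solution $x^*$ and the optimal value are unchanged. Since $g_i$ has an affine minorant, the modified conjugate satisfies
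\[
g_i^*(\xi)\le\sup_{t\ge0}\big(b_1+b_2t-\tfrac12\max(t-R,0)^2\big)=b_1+b_2R+\tfrac12b_2^2,
\]
where $b_1$ and $b_2\ge0$ depend on $\xi$ but not on $R$. So the modified conjugates are finite, and $\delta_\cV(z^{(0)})=O(R)$. For large $R$, Lemma~\ref{lem:pot}c) and d) show that the modified iterates satisfy $\|x_i^{(k)}-x^*\|<R$ under every node schedule. The added term vanishes on this open ball, so by convexity these iterates also solve the original subproblems \eqref{eq:x}. The two runs therefore coincide.
\end{proof}

\section{Divergence beyond the threshold}\label{sec:div}

For average consensus, condition \eqref{eq:cond} reads $cd_i\le h$.

\begin{theorem}\label{thm:div}
Consider \eqref{eq:avg} with any $\theta\in(0,1]$. Call a schedule \emph{divergent} if, for all data, $\limsup_k\|x^{(k)}\|^{1/k}>1$ for every $z^{(0)}$ outside a proper affine subspace.
\begin{itemize}
\item[\rm a)] If $D\ge3$ and $cD>h$, some connected graph of maximum degree $D$ has a fair, periodic and divergent node schedule with one active node per iteration.
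\item[\rm b)] For every $c>0$, some connected graph of maximum degree $3$ has a fair, periodic and divergent link schedule.
\end{itemize}
\end{theorem}

Thus, for $D\ge3$, average consensus converges from every initialisation, under every fair node schedule and on all connected graphs of maximum degree $D$, \emph{if and only if} $cD\le h$. The attack needs neither corrupt nodes nor eavesdropping, and it succeeds with probability one against a Gaussian initialisation.

\subsection{An exchange model}

A fixed point $z^*$ is obtained by choosing $u_e=x^*$ and $\xi_i=f_i'(x^*)-cd_ix^*$. After subtracting it, we may assume $s=0$. Then \eqref{eq:x} becomes $(h+cd_i)x_i=\xi_i+2c\sum_{j}u_{ij}$, and by \eqref{eq:basic} an activation of node $i$ acts as
\begin{equation}
u_{ij}\leftarrow(1-\theta)u_{ij}+\theta x_i\quad(j\in\cN_i),\qquad
\xi_i\leftarrow(1-\theta)\xi_i+\theta(h-cd_i)x_i .
\label{eq:cells}
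\end{equation}
Regard each node $i$ as a \emph{cell} with capacity $h-cd_i$ and content $\xi_i$, and each edge $e$ as a cell with capacity $2c$ and content $2cu_e$. A cell is \emph{at level $t$} if its content is $t$ times its capacity. The cells of a node set $\cS$ are its nodes and all edges incident with them. Their total capacity is $h|\cS|+c|\partial\cS|>0$, where $\partial\cS$ is the set of edges leaving $\cS$.

In these terms, $x_i$ is the total content of the cells of $\{i\}$ divided by their total capacity, and \eqref{eq:cells} moves these cells towards level $x_i$. This rule makes sense for arbitrary contents and conserves their sum. The states of PDMM are those with sum zero. The threshold $cd_i=h$ is the point at which a capacity changes sign.

Let $\mE_\cS$ be the linear map that brings all cells of $\cS$ to a common level, preserving their total content and leaving the other cells unchanged.

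\begin{lemma}\label{lem:eq}
Let $\cS\ne\cV$ be connected with $|\cS|\ge2$. Then $\mE_\cS$ is a limit of finite products of single activations in $\cS$, each product using every node of $\cS$.
\end{lemma}

\begin{proof}
Since $\cS\neq\cV$, any contents of the cells of $\cS$ come from some $z$. Activating only nodes of $\cS$ amounts to PDMM on the induced subgraph, with costs
\[
f_i(x)+\sum_{j\in\cN_i\setminus\cS}\big(\mA_{ij}z_{i|j}x+\tfrac c2x^2\big)
\]
of curvature at least $h$. Let $\bar z$ be a fixed point of this problem and $\bar x$ its solution. We use the standard argument for random updates \cite{jsh23,hz23}. On the inner edges, \eqref{eq:x} and \eqref{eq:r} give
\[
\|z+r-\bar z\|^2\le\|z-\bar z\|^2-4ch\sum_{i\in\cS}(x_i-\bar x)^2 .
\]
Activating a uniformly random node of $\cS$ thus lowers $\|z-\bar z\|^2$ in expectation by at least $4ch\theta|\cS|^{-1}\sum_{i\in\cS}(x_i-\bar x)^2$. Summing over independent activations shows that $x_i\to\bar x$ almost surely. By \eqref{eq:cells}, all cells of $\cS$ then tend to level $\bar x$, and their total content is conserved. Almost every activation sequence does this simultaneously for a basis of initial states. The prefixes of such a sequence give the required products.
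\end{proof}

It now suffices to find a product of maps $\mE_\cS$, with sets covering $\cV$, that has an eigenvalue of modulus greater than one. Indeed, by Lemma~\ref{lem:eq} and continuity of eigenvalues, some finite sequence of activations containing all nodes then has such an eigenvalue too. Repeat this sequence periodically. By conservation, the real and imaginary parts of the eigenvector have total content zero, so some $z^{(0)}$ has an exponentially growing orbit. On the other hand, the initial values with $\limsup\|x^{(k)}\|^{1/k}\le1$ form a linear subspace. On it, $u$ grows subexponentially, being a convex combination of initial values and past $x_i$, and hence so does $z$ by \eqref{eq:basic}. This subspace is therefore proper.

We will find the eigenvalue by separating time scales.

\begin{lemma}\label{lem:pert}
Consider real matrices
\[
\begin{pmatrix}\mI+\epsilon\mF_1(\epsilon)&\epsilon\mF_2(\epsilon)\\ \mW_1(\epsilon)&\mW_2(\epsilon)\end{pmatrix},
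\]
where $\mF_1,\mF_2,\mW_1,\mW_2$ are continuous at $0$ and $\mI-\mW_2(0)$ is invertible. If
\[
\mF=\mF_1(0)+\mF_2(0)(\mI-\mW_2(0))^{-1}\mW_1(0)
\]
has a positive eigenvalue, then for small $\epsilon>0$ the matrix has an eigenvalue of modulus greater than one.
\end{lemma}

\begin{proof}
By the Schur complement formula, $1+\epsilon\zeta$ is an eigenvalue whenever
\[
\det\big(\zeta\mI-\mF_1-\mF_2((1+\epsilon\zeta)\mI-\mW_2)^{-1}\mW_1\big)=0 .
\]
As $\epsilon\to0$, this function of $\zeta$ converges locally uniformly to $\det(\zeta\mI-\mF)$. By Hurwitz's theorem it has a zero with positive real part for small $\epsilon$.
\end{proof}

\subsection{Node schedules}

The idea is to move a few cells up and down a ladder of $N$ large reservoirs. With unit steps, this dissipates only $O(N\log N)$. A cell of negative capacity that joins in at the two ends of the ladder gains an amount of order $N^2$.

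\begin{proof}[Proof of Theorem~\ref{thm:div}a)]
Take a complete binary tree with root $v_0$ and $N=2^\nu\ge4$ leaves, numbered from left to right. Attach a path $\cB_l$ of $\ell$ new nodes to leaf $l$. Attach a path $v_1,\dots,v_D$ to the root, and join a further node $o$ to each of $v_1,\dots,v_D$. Node $o$ has degree $D$, and all other degrees are at most $3$.

Let $\cS_l$ consist of $v_1,\dots,v_D$, the path from the root to leaf $l$, and $\cB_l$. Add $o$ to $\cS_1$ and $\cS_N$ only. These sets are connected and proper, and they cover $\cV$. One period applies the maps $\mE_{\cS_l}$ in the order
\begin{equation}
l=1,2,\dots,N-1,N,N-1,\dots,2.
\label{eq:order}
\end{equation}

The cells of $\cB_l$ are affected only by $\mE_{\cS_l}$, and have total capacity $1/\epsilon=h\ell+c$. We restrict attention to the invariant subspace on which, for each $l$, they have a common level $t_l$. The remaining cells $b$ have contents $w_b$ and capacities $m_b$, and neither their number nor their capacities depend on $\ell$. Let $\cC_l$ be the set of remaining cells of $\cS_l$. Then $\mE_{\cS_l}$ acts by
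\[
t_l'=t_l+\epsilon\,\frac{\sum_{b\in\cC_l}(w_b-m_bt_l)}{1+\epsilon\sum_{b\in\cC_l}m_b},
\qquad w_b'=m_bt_l'\quad(b\in\cC_l).
\]
In the coordinates $(t,w)$, the period map thus has the form in Lemma~\ref{lem:pert}. At $\epsilon=0$ every $w_b$ is overwritten by a function of $t$, so $\mW_2(0)=0$. Moreover, $(\mF t)_l$ is the total content handed to $\cB_l$ in one period when $t$ is frozen and $w$ is periodic.

In that regime, a cell $b$ that was last set to level $t_l$ and is next set to level $t_{l'}$ hands $m_b(t_l-t_{l'})$ to $\cB_{l'}$. For every remaining cell other than node $o$, the set $\{l:b\in\cC_l\}$ is an interval:
\begin{itemize}
\item for a tree node, it consists of the leaves below that node;
\item for a tree edge, it consists of the leaves below its upper endpoint;
\item for the cells of $\{v_1,\dots,v_D\}$, which include all edges at $o$, it is $\{1,\dots,N\}$.
\end{itemize}
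By \eqref{eq:order}, such a cell passes once per period from $l$ to $l+1$, and once back, for each consecutive pair in its interval. The cell of node $o$ passes from $1$ to $N$ and back. Hence $\mF$ is symmetric, and
\begin{equation}
t^\mT\mF t=\eta\,(t_N-t_1)^2-\sum_{l=1}^{N-1}\kappa_l\,(t_{l+1}-t_l)^2,
\qquad \kappa_l=\sum_{b\in\cC_l\cap\cC_{l+1}}m_b,
\label{eq:form}
\end{equation}
where $\eta=cD-h>0$.

The cells counted in $\kappa_l$ are among the cells of $D+\nu+1$ nodes of degree at most $3$. So $\kappa_l\le(D+\nu+1)(h+6c)$. For $t_l=l$ we obtain
\[
t^\mT\mF t\ge(N-1)\big(\eta(2^\nu-1)-(D+\nu+1)(h+6c)\big),
\]
which is positive for large $\nu$. Fix such a $\nu$. Then $\mF$ has a positive eigenvalue, and Lemma~\ref{lem:pert} applies once $\ell$ is large.
\end{proof}

If $3c\le h<cD$, node $o$ is the only node of this graph that violates \eqref{eq:cond}.

\subsection{Link schedules}

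An adversary who controls single links can imitate a negative capacity by postponing a reply for half a period.

\begin{proof}[Proof of Theorem~\ref{thm:div}b)]
If $3c>h$, use part a) with $D=3$. So assume $3c\le h$. Keep the tree and the paths $\cB_l$, omit $v_1,\dots,v_D$, and attach $o$ as a leaf to the root $v_0$. Put
\[
y=-\mA_{v_0o}z_{v_0|o}/c,\qquad \tilde y=-\mA_{ov_0}z_{o|v_0}/c,\qquad \varrho=\frac{c-h}{c+h}.
\]
By \eqref{eq:x} and \eqref{eq:r}, repeated updates of the link from $o$ to $v_0$ converge to the assignment $y\leftarrow\varrho\tilde y$. Repeated updates of the opposite link converge to $\tilde y\leftarrow2x_{v_0}-y$.

Updates of the other links amount to PDMM on the graph without $o$, with root cost $\frac12(h+c)x^2-cyx$. The exchange model and Lemma~\ref{lem:eq} apply to that graph, once $c$ is added to the capacity of the root cell and $cy$ to its content. A change of $y$ thus changes this content by $c$ times as much. The total content minus $cy$ is conserved, and the states of PDMM are those for which it is zero. The reduction following Lemma~\ref{lem:eq} therefore remains valid.

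Let $\cS_l$ consist of $\cB_l$ and the path from the root to leaf $l$, and use the order \eqref{eq:order}. For $l\in\{1,N\}$, perform $y\leftarrow\varrho\tilde y$ just before $\mE_{\cS_l}$ and $\tilde y\leftarrow2x_{v_0}-y$ just after it. Every link is then used in each period. Include $y$ and $\tilde y$ in $w$. At $\epsilon=0$, the second assignment reads $\tilde y\leftarrow2t_l-y$, and the eigenvalues of $\mW_2(0)$ are $0$ and $\varrho^2<1$.

In the periodic regime, the values of $y$ at the two ends satisfy $y_N=\varrho(2t_1-y_1)$ and $y_1=\varrho(2t_N-y_N)$. Hence
\[
y_N-y_1=\frac{-2\varrho}{1-\varrho}\,(t_N-t_1)=\frac{h-c}{h}\,(t_N-t_1).
\]
The reservoir $\cB_N$ receives the additional content $c(y_N-y_1)$, and $\cB_1$ receives its negative. So \eqref{eq:form} holds with $\eta=c(h-c)/h>0$ and $\kappa_l\le(\nu+1)(h+6c)$. We conclude as in part a).
\end{proof}

Degree three is necessary in both parts. If all $d_i\le2$ and $s=0$, then $z_{j|i}+r_{j|i}$ is a combination of entries of $z$ whose coefficients have absolute sum at most one. No link schedule can then increase $\|z-z^*\|_\infty$.

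The threshold also has a consequence for the random model of \cite{jlh23}.

\begin{corollary}
Consider \eqref{eq:avg} with fixed data and $Z^{(0)}\sim N(0,\sigma^2\mI)$, $\sigma>0$. Activate one uniformly random node per iteration, independently. If $cd_i\le h$ for all $i$, then $\sup_k\|Z^{(k)}\|$ has finite moments of all orders. On the graph of Theorem~\ref{thm:div}a), $\sup_k\mathbb{E}\|X^{(k)}\|^{m}=\infty$ for all sufficiently large $m$.
\end{corollary}

\begin{proof}
In the first case, apply Theorem~\ref{thm:conv}b) to a basis of initial errors. By linearity, $\sup_k\|Z^{(k)}-z^*\|\le M\|Z^{(0)}-z^*\|$ for a deterministic $M$. In the second case, the first $k$ activations follow the divergent schedule with probability $n^{-k}$. On that event, the linear map from $z^{(0)}-z^*$ to the primal error has norm at least $\lambda^k$, for some $\lambda>1$ and infinitely many $k$. For these $k$ and $m\ge2$, the $m$th moment of the primal error is at least $n^{-k}\sigma^m\lambda^{km}$. This is unbounded if $\lambda^m>n$.
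\end{proof}

\section{Numerical example}

The graphs of Section~\ref{sec:div} are large, but further from the threshold ten nodes suffice, and the calculation can be done exactly. Take two adjacent centres with four leaves each. Let $\cS_0$ be the pair of centres, and let $\cS_1$ and $\cS_2$ be the two stars. Apply $\mE_{\cS_0},\mE_{\cS_2},\mE_{\cS_0},\mE_{\cS_1}$ periodically.

Suppose that the leaf nodes of $\cS_1$ are at level $t_k$ and those of $\cS_2$ at level $t_{k-1}$. The total content is zero, so $\mE_{\cS_0}$ brings all other cells to level
\[
\bar t=\frac{4(c-h)(t_k+t_{k-1})}{2h+8c}.
\]
Next, $\mE_{\cS_2}$ brings the cells of the second star to level
\[
t_{k+1}=\frac{4(c-h)t_k-(h+3c)\bar t}{5h+c},
\]
and the two stars exchange roles. The characteristic roots of this recursion have product
\[
\frac{2(c-h)(h+3c)}{(h+4c)(5h+c)}.
\]
This exceeds one exactly when $2c^2-25ch-7h^2>0$, and in particular for $c\ge13h$. For such $c$ and every $\theta\in(0,1]$, the reduction following Lemma~\ref{lem:eq} gives a divergent periodic node schedule. By Theorem~\ref{thm:conv}, every fair node schedule converges on this graph if $c\le h/5$. The threshold is sharp for the class of graphs with a given maximum degree, and we do not determine the largest safe penalty of an individual graph.

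\section{Conclusion}

We studied PDMM when the adversary controls the schedule. For Gaussian average consensus, this control does not change the leakage of a complete run. Its effect on accuracy depends on the penalty. If each cost is strongly convex with modulus at least $cd_i$ and the domains share an interior point, every fair node schedule leads to the exact solution. For maximum degree at least three this bound cannot be increased, even for average consensus and with any amount of operator averaging. The guarantee relies on a node updating all its neighbours together, since no penalty protects all graphs of maximum degree three against the scheduling of single links.

\end{document}
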